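\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbb E}
\newcommand{\Th}{\mathcal T_{m,\beta}}
\newcommand{\Gr}{\mathcal F_{m,\Delta}}
\newcommand{\B}{\mathcal B}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\title{Entanglement across copies is all or nothing for tomography of cold interacting fermion chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For unstructured states and for Gaussian states, the cost of tomography falls gradually as more copies are measured jointly. We prove that for interacting fermions it has a threshold instead. Consider chains of $m$ modes with finite-range quadratic and quartic terms, learned to trace distance $\epsilon$ by adaptive measurements on blocks of $k$ copies. For zero-temperature states of frustration-free chains with gap $\Delta$, the cost is $\tilde\Theta(m/(\Delta\epsilon^2))$ for all $k$ below a threshold $\tilde\Theta(m/\epsilon^2)$, and $\tilde\Theta(m/\epsilon^2)$ above it. Thus, up to logarithms, a block is useless until it is large enough to hold the whole experiment. Gibbs states of general chains at inverse temperature $\beta$ have the same threshold. Below it they need $\tilde\Omega(m\beta/\epsilon^2)$ copies, with optimal exponents of $\beta$ and $\epsilon$. With no bound on $\beta$ and at constant accuracy, blocks of $cm$ copies need $e^{\Omega(m)}$ copies in total, while one joint measurement of $O(m^2)$ copies suffices. Moreover, every measurement that succeeds with polynomially many copies has entanglement depth $\Omega(m/\log m)$. The proofs combine an exactly solvable chain with a bound on the visibility of a random string operator that is uniform in the number of replicas.
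\end{abstract}

\section{Introduction and main result}\label{sec:intro}

Rubin \cite{Rub26a} showed that single-copy tomography of mixed fermionic Gaussian states on $m$ modes takes $\Omega(m^3/\epsilon^2)$ copies, against $\Theta(m^2/\epsilon^2)$ for collective measurements \cite{CFG26}. The sequels \cite{Rub26b,Rub26c} show that $O(m^3/\epsilon^2)$ single copies suffice at every temperature, and that away from the pure boundary blocks of $k$ copies need $\Theta(\max\{m^3/k,m^2\}/\epsilon^2)$. For arbitrary states in dimension $d$ the block rate is $\Theta(\max\{d^3/\sqrt k,d^2\}/\epsilon^2)$; see \cite{CLL24,KLMR26} and the references there. In both settings the advantage of entangled measurements is polynomial in the number of parameters, and small blocks already earn part of it. Question~10.7 of \cite{Rub26a} asks about Gibbs states with quartic interactions, and proposes a single-copy lower bound of order $m^6/\epsilon^2$. We show that at low temperature interactions destroy both features, already in one dimension.

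We write $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and $c,C$ for positive absolute constants. Place $m$ modes on a line. A \emph{window} is a set of four consecutive modes, and a \emph{local term} is a Hermitian product of two or four distinct Majorana operators of one window, with norm one. We study two classes of states.
\begin{itemize}
\item The \emph{thermal class} $\Th$, $\beta\ge1$, consists of the states $e^{-\beta H}/\Tr e^{-\beta H}$, where $H$ is a combination of local terms with coefficients in $[-1,1]$.
\item The \emph{frustration-free class} $\Gr$, $0<\Delta\le1$, consists of the zero-temperature states $P/\Tr P$. Here $P\ne0$ projects onto the kernel of a Hamiltonian $H=\sum_jh_j\ge\Delta(I-P)$, and $0\le h_j\le I$ is a real combination of $I$ and the local terms of window $j$.
\end{itemize}
A \emph{$k$-block protocol} repeatedly takes at most $k$ fresh copies and applies an arbitrary POVM to them. Block sizes and POVMs may depend on earlier outcomes and on random bits, and only classical data pass between blocks. It \emph{learns} a class if, for every $\rho$ in the class, its output $\hat\rho$ (any density matrix) satisfies $T(\hat\rho,\rho)\le\epsilon$ with probability at least $2/3$. Let $N_k$ be the smallest copy budget for which this is possible.

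\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/160$. Put $L=\log(m/(\Delta\epsilon))$ for $\Gr$ and $L=\log(m\beta/\epsilon)$ for $\Th$, and assume $m\ge CL^2$.
\begin{enumerate}
\item[(a)] If $1\le k\le cm/(\epsilon^2L)$, then
\begin{align}
\frac{c}{L^6}\,\frac{m}{\Delta\epsilon^2}&\le N_k(\Gr)\le N_1(\Gr)\le CL^C\frac{m}{\Delta\epsilon^2},\label{eq:ff}\\
\frac{c}{L^7}\,\frac{m\beta}{\epsilon^2}&\le N_k(\Th)\le N_1(\Th)\le CL\,\frac{m^3\beta}{\epsilon^2}.\label{eq:th}
\end{align}
\item[(b)] If $k\ge CmL/\epsilon^2$, then $cm/\epsilon^2\le N_k\le CmL/\epsilon^2$ for both classes.
\end{enumerate}
\end{theorem}

The second theorem allows arbitrarily low temperatures and more general measurements. A POVM on $N$ copies has \emph{entanglement depth} at most $k$ if, after refinement, each effect is a tensor product over groups of at most $k$ copies. The grouping may depend on the outcome. This covers protocols that store all copies in a quantum memory and revisit them at will, provided quantum operations never link more than $k$ copies, directly or through ancillas.

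\begin{theorem}\label{thm:exp}
Let $\epsilon=1/160$, $m\ge C$, $k\le cm$, $\beta\ge1$ and $L=\log(m\beta/\epsilon)$.
\begin{enumerate}
\item[(a)] $N_k(\Th)\ge c\min\{\beta/(m^2L),\,e^{cm}\}$.
\item[(b)] A measurement of entanglement depth at most $k$ that learns $\Th$ uses at least $c\min\{\beta/(m^2L),\,e^{cm/k}\}$ copies.
\item[(c)] One joint measurement on $Cm^2$ copies learns $\bigcup_\beta\Th$. One on $Cm^5$ copies learns all Gibbs states of all quadratic-plus-quartic Hamiltonians, local or not.
\end{enumerate}
\end{theorem}

\paragraph{Results and uses.}
Table~\ref{tab:rates} compares the rates. Take for example $\Delta=m^{-10}$ and fixed $\epsilon$. A device that measures $Cm\log m$ copies jointly learns $\Gr$ in one shot. A device limited to $cm/\log m$ copies needs about $m^{11}$ copies, as many as one that measures four modes of one copy at a time. By Theorem~\ref{thm:exp}, the single-copy cost of quadratic-plus-quartic Gibbs states is exponential, although their collective cost is polynomial. So neither $m^6$ nor any other power describes the full class. All statements also hold for qubit chains with four-site interactions: the lower bounds transfer by the Jordan--Wigner map, and the upper bounds use nothing fermionic.

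\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Class & Blocks below saturation & Saturating $k$ & Collective\\
\midrule
All states on $\mathbb C^d$ \cite{CLL24,KLMR26} & $d^3/(\sqrt k\,\epsilon^2)$ & $d^2$ & $d^2/\epsilon^2$\\
Gaussian, away from purity \cite{Rub26c} & $m^3/(k\epsilon^2)$ & $m$ & $m^2/\epsilon^2$\\
$\Gr$ & $m/(\Delta\epsilon^2)$ & $m/\epsilon^2$ & $m/\epsilon^2$\\
$\Th$ & between $m\beta/\epsilon^2$ and $m^3\beta/\epsilon^2$ & $m/\epsilon^2$ & $m/\epsilon^2$\\
\bottomrule
\end{tabular}
\caption{Orders of the copy complexity. The last two rows are Theorem~\ref{thm:main} with powers of $L$ omitted. Their two regimes differ once $1/\Delta$ or $\beta$ exceeds those powers.}
\label{tab:rates}
\end{table}

\paragraph{Mechanism and credit.}
In our hard instances a fermion tunnels between the two ends of a wire, past $n$ spins with unknown axes $u_j$. The coherence between the ends carries the string $O_u=\bigotimes_ju_j\cdot\sigma$. An individual axis is exposed only when the fermion is found inside the wire, and the probability of this is proportional to the gap. The key estimate, Proposition~\ref{prop:string}, says that every fixed measurement sees $O_u^{\otimes r}$ with average strength at most $e^{-n/12}$, for every number $r$ of replicas.

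Hiding a string in a nearly maximally mixed state is the method of Chen, Cotler, Huang and Li \cite{CCHL22}; see also \cite{CGY24}. Their Pauli strings become visible to two-copy Bell measurements. Tasks that stay hard for more replicas were constructed in \cite{CCHL21,NTGK25}. The strings of \cite{NTGK25} are closest to ours, and there the local dimension must exceed the block size. Those tasks concern properties of general states. Here a fixed class of local Hamiltonians stays hard for blocks almost as large as the collective sample. The zero mode of our wire is a Feynman--Kitaev history state weighted at its endpoints, a device studied in \cite{BC18,CLN18}.

For the thermal class, the earlier bounds known to us that are polynomial in $\beta$ come from matching local expectation values \cite{AAKS21,RF24}, and have the form $\tilde O(\mathrm{poly}(m)\beta^2/\epsilon^4)$ \cite{Blu26}. We know of no earlier lower bound for block measurements that grows with $\beta$. Learning the \emph{coefficients} of $H$ is a different task, which costs $e^{\Omega(\beta)}$ even classically \cite{HKT22}; see \cite{SC26} for a recent upper bound. Classical Ising distributions can be learned in total variation at a cost independent of temperature \cite{DMR20}.

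\paragraph{What is claimed and what is not.}
The contribution is the lower bounds and the threshold they establish. The upper bounds of Sections~\ref{sec:collective} and~\ref{sec:tight} adapt general statistical methods, credited there, and we claim no priority for them. We count copies and do not bound computation. In \eqref{eq:th} the power of $m$ is not determined. The exponential separation needs exponentially large $\beta$, as it must by \eqref{eq:th}. A quantum register that interacts coherently with all copies in turn is outside both measurement models. We do not settle the rate on the small parameter ball with which Question~10.7 of \cite{Rub26a} begins.

\section{Setting and normalisation}\label{sec:setting}

The Fock space has dimension $d=2^m$, and there are $p\le98m$ local terms. Under the Jordan--Wigner map an even operator on consecutive modes acts on the corresponding qubits. Logarithms are natural. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $S$ for entropy, $D$ for relative entropy and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. We use the standard inequalities
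\begin{equation}\label{eq:std}
T(\rho,\sigma)\le\|\sqrt\rho-\sqrt\sigma\|_2,\qquad T(\rho^{\otimes N},\sigma^{\otimes N})^2\le N\big(1-F(\rho,\sigma)^2\big).
\end{equation}
For a POVM $M$ put $\|X\|_M=\sum_x|\Tr M_xX|$, which is at most $\|X\|_1$. For continuous outcomes, read $M_x$ as the density of the POVM with respect to its trace, and sums as integrals.

\begin{lemma}[energy controls distance]\label{lem:energy}
Let $\rho,\rho'$ have Hamiltonians $H,H'$. In $\Th$,
\begin{equation}\label{eq:J}
\|\rho-\rho'\|_1^2\le J(\rho,\rho'):=D(\rho\|\rho')+D(\rho'\|\rho)=\beta\Tr[(\rho-\rho')(H'-H)],
\end{equation}
so $T(\rho,\rho')\le\beta\|H-H'\|_{\rm op}$. In $\Gr$,
\begin{equation}\label{eq:ffdist}
T(\rho,\rho')^2\le\frac2\Delta\big(\Tr\rho H'+\Tr\rho'H\big)\le\frac4\Delta\|H-H'\|_{\rm op}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim is Pinsker's inequality. For the second put $a=\Tr\rho P'$ and $b=\Tr\rho'P$. Then $\Tr\sqrt\rho\sqrt{\rho'}=\sqrt{ab}\ge1-(1-a)-(1-b)$. Also $1-a\le\Tr(\rho H')/\Delta$ and $1-b\le\Tr(\rho'H)/\Delta$. Now use \eqref{eq:std} and $\Tr\rho H=\Tr\rho'H'=0$.
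\end{proof}

\section{A wire that hides a string operator}\label{sec:wire}

Fix $n\ge2$, $0<\alpha\le1/2$ and $0<\Delta\le1/(4n^2)$. A \emph{wire} has $3n+1$ modes: mobile modes with annihilation operators $a_0,\dots,a_n$, and two further modes between each consecutive pair. If $\gamma_1,\dots,\gamma_4$ are the Majoranas lying between $a_{j-1}$ and $a_j$, the three operators
\[
\sigma_j=(-i\gamma_2\gamma_3,\ -i\gamma_3\gamma_1,\ -i\gamma_1\gamma_2)
\]
obey the Pauli relations and commute with all other modes. After a fixed unitary, the space of the wire is the tensor product of the mobile Fock space, $n$ spins carrying the $\sigma_j$, and $n$ idle qubits. The idle qubits are always maximally mixed, and we omit them.

Put $\lambda^2=4n\alpha^2\Delta$, so that $n\lambda^2\le\alpha^2$, and $(\psi_0,\dots,\psi_n)=(1,\lambda,\dots,\lambda,\alpha)$. For unit vectors $u=(u_1,\dots,u_n)$ in $\mathbb R^3$ define
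\begin{equation}\label{eq:H}
b_j=\frac{\psi_{j-1}\,a_j-\psi_j\,(u_j\cdot\sigma_j)\,a_{j-1}}{\sqrt{\psi_{j-1}^2+\psi_j^2}},\qquad H_u=\sum_{j=1}^nb_j^\dagger b_j .
\end{equation}
Each $b_j^\dagger b_j$ is a projector in one window. It combines two number operators with the quartic hopping term $(u_j\cdot\sigma_j)(a_j^\dagger a_{j-1}+a_{j-1}^\dagger a_j)$. Up to a multiple of $I$, $H_u$ is a combination of local terms with coefficients in $[-1,1]$.

Let $\Pi_s$, $s\in\{\pm1\}^n$, be the joint eigenprojectors of the $u_j\cdot\sigma_j$. Write $|\varnothing\rangle$ for the mobile vacuum and $|j\rangle=a_j^\dagger|\varnothing\rangle$.

\begin{lemma}[exact solution]\label{lem:wire}
The nonzero eigenvalues of $H_u$ are at least $\Delta$. Its normalised kernel projector is
\[
\omega_u=2^{-n}\sum_s\tfrac12\big(\kb\varnothing\varnothing+\kb{\phi_s}{\phi_s}\big)\otimes\Pi_s,\qquad|\phi_s\rangle\propto\sum_{j=0}^n\psi_j\,s_1\cdots s_j\,|j\rangle ,
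\]
with $\phi_s$ a unit vector. Its Gibbs state is within trace distance $ne^{-\beta\Delta}$ of $\omega_u$.
\end{lemma}

\begin{proof}
On the range of $\Pi_s$, $H_u$ is a number-conserving free-fermion Hamiltonian. A one-particle vector with entries $v_j=\psi_js_1\cdots s_jf_j$ has energy
\[
\sum_{j=1}^n\frac{\psi_{j-1}^2\psi_j^2}{\psi_{j-1}^2+\psi_j^2}\,|f_j-f_{j-1}|^2\ \ge\ \frac{\lambda^2}2\sum_{j=1}^n|f_j-f_{j-1}|^2 .
\]
So the one-particle spectrum does not depend on $s$, and $\phi_s$ is the only zero mode. On the hyperplane $f_0=0$ we have $\|v\|^2\le2\alpha^2\max_j|f_j|^2\le2\alpha^2n\sum_j|f_j-f_{j-1}|^2$. By the min--max principle the other $n$ levels are at least $\lambda^2/(4n\alpha^2)=\Delta$. The many-body kernel consists of the states in which these $n$ modes are empty, which gives $\omega_u$. In the Gibbs state each of them is occupied with probability at most $e^{-\beta\Delta}$, and conditioning on all being empty gives $\omega_u$.
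\end{proof}

We now delete the interior of the wire. Let $O_u=\bigotimes_ju_j\cdot\sigma_j$. On $\operatorname{span}\{|0\rangle,|n\rangle\}\otimes(\mathbb C^2)^{\otimes n}$ define the states
\begin{equation}\label{eq:xi}
\xi_u=\frac{2^{-n}}{1+\alpha^2}\begin{pmatrix}I&\alpha O_u\\ \alpha O_u&\alpha^2I\end{pmatrix},\qquad
\xi_*=\frac{2^{-n}}{1+\alpha^2}\begin{pmatrix}I&0\\0&\alpha^2I\end{pmatrix}.
\end{equation}
Let $\mathcal E$ be the channel that replaces the mobile part by the vacuum with probability $1/2$ and otherwise does nothing. It does not depend on $u$.

\begin{lemma}[the interior is rarely seen]\label{lem:leak}
$T\big(\omega_u^{\otimes N},\mathcal E(\xi_u)^{\otimes N}\big)\le2n\alpha\sqrt{N\Delta}$.
\end{lemma}

\begin{proof}
The state $\mathcal E(\xi_u)$ is $\omega_u$ with each $\phi_s$ replaced by $(|0\rangle+\alpha s_1\cdots s_n|n\rangle)/\sqrt{1+\alpha^2}$. The squared overlap of these two vectors is at least $1-n\lambda^2$. Joint concavity of $F$ gives $1-F^2\le n\lambda^2=4n^2\alpha^2\Delta$, and \eqref{eq:std} applies.
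\end{proof}

\section{The distinguishing budget of a single block}\label{sec:block}

From now on the axes $u_j$ are independent and uniform on the sphere. Coordinate axes would not do, because the operators $O_u^{\otimes2}$ would then all commute.

\begin{proposition}[uniformity in the number of replicas]\label{prop:string}
For all $n,r\ge1$ and every POVM $M$ on $r$ copies of the $n$ spins,
\[
\E_u\big\|2^{-nr}O_u^{\otimes r}\big\|_M\le e^{-n/12}.
\]
\end{proposition}

\begin{proof}
\emph{One site.} Decompose the $r$ replicas of one spin into mutually orthogonal irreducible $U(2)$-subspaces $V$, repeated according to multiplicity. For a unit vector $v$ let $R_V(v)$ be the restriction of $(v\cdot\sigma)^{\otimes r}$ to $V$; it is Hermitian. Let $\mathcal A_V$ map an operator $X$ on $V$ to the function $v\mapsto\Tr XR_V(v)$. We bound its norm from the Hilbert--Schmidt space to $L^2$ of the uniform probability measure.

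If $v,w$ make an angle $\vartheta$, then $(v\cdot\sigma)(w\cdot\sigma)$ lies in $SU(2)$ and has eigenvalues $e^{\pm i\vartheta}$. So $\mathcal A_V\mathcal A_V^*$ has the integral kernel
\[
\Tr R_V(v)R_V(w)=\frac{\sin(d_V\vartheta)}{\sin\vartheta},\qquad d_V=\dim V .
\]
By the Funk--Hecke formula its eigenvalues are
\[
\mu_\ell=\frac12\int_0^\pi\sin(d_V\vartheta)\,P_\ell(\cos\vartheta)\,d\vartheta,\qquad\ell\ge0,
\]
where $P_\ell$ is the Legendre polynomial. We have $\mu_0\le1/d_V$. For $\ell\ge1$ use the expansion
\[
P_\ell(\cos\vartheta)=\sum_{j=0}^\ell g_jg_{\ell-j}\,e^{i(\ell-2j)\vartheta},\qquad g_j=4^{-j}\binom{2j}j .
\]
Its coefficients are positive, sum to $P_\ell(1)=1$ and are at most $1/2$. Parseval's identity gives $\int_0^\pi P_\ell(\cos\vartheta)^2d\vartheta\le\pi/2$, and Cauchy--Schwarz gives $\mu_\ell\le\pi/4$. Hence $\|\mathcal A_V\|\le\sqrt\pi/2$ when $d_V\ge2$, while $\|\mathcal A_V\|=1$ when $d_V=1$.

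There are no one-dimensional summands for odd $r$. For even $r$ their number is the Catalan number $C_{r/2}\le2^r/4$. Therefore
\begin{equation}\label{eq:site}
2^{-r}\sum_Vd_V\|\mathcal A_V\|\le\frac14+\frac34\cdot\frac{\sqrt\pi}2<0.915<e^{-1/12}.
\end{equation}

\emph{All sites.} The operator $O_u^{\otimes r}$ is block diagonal over the spaces $\mathbf V=V_1\otimes\dots\otimes V_n$, with blocks $\bigotimes_jR_{V_j}(u_j)$. Let $M_{x,\mathbf V}\ge0$ be the compression of $M_x$ to $\mathbf V$. Norms of operators between Hilbert spaces multiply under tensor products, so
\[
\E_u\Big|\Tr M_{x,\mathbf V}\bigotimes_jR_{V_j}(u_j)\Big|\le\|M_{x,\mathbf V}\|_2\prod_j\|\mathcal A_{V_j}\|\le\Tr M_{x,\mathbf V}\prod_j\|\mathcal A_{V_j}\| .
\]
Sum over $x$, using $\sum_x\Tr M_{x,\mathbf V}=\prod_jd_{V_j}$. Then sum over $\mathbf V$ and apply \eqref{eq:site}.
\end{proof}

\begin{lemma}[one block]\label{lem:block}
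Let $t\ge1$ be an integer with
\begin{equation}\label{eq:cond}
k\alpha^2\le t/e^2,\qquad n\ge30\,t\log(2/\alpha).
\end{equation}
Then $\E_u\|\xi_u^{\otimes k}-\xi_*^{\otimes k}\|_M\le5e^{-t/2}$ for every POVM $M$.
\end{lemma}

\begin{proof}
For $A\subset\{1,\dots,k\}$ let $|A\rangle$ be the mobile state that is $|n\rangle$ in the copies of $A$ and $|0\rangle$ in the others. Put $w_A=\alpha^{|A|}(1+\alpha^2)^{-k/2}$. Then
\[
\xi_u^{\otimes k}-\xi_*^{\otimes k}=\sum_{A\ne A'}w_Aw_{A'}\,\kb A{A'}\otimes2^{-nk}O_u^{A\triangle A'},
\]
where $O_u^{A\triangle A'}$ is $O_u$ on the copies in the symmetric difference and $I$ on the rest.

Let $Q$ project onto the span of the $|A\rangle$ with $|A|\le t$. Both states give $I-Q$ probability at most $\binom kt\alpha^{2t}\le(ek\alpha^2/t)^t\le e^{-t}$. By the gentle measurement lemma, compressing by $Q$ changes each of them by at most $2e^{-t/2}$ in trace norm.

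For $A\ne A'$, the operator $\kb A{A'}+\kb{A'}A$ is a difference of two pure states that do not depend on $u$. Absorb either of them into the POVM, together with the maximally mixed spins outside $A\triangle A'$. Proposition~\ref{prop:string} with $r=|A\triangle A'|$ shows that the unordered pair contributes at most $2w_Aw_{A'}e^{-n/12}$. Moreover
\[
\sum_{|A|\le t}w_A\le\alpha^{-t}\sum_A\alpha^{2|A|}\le\alpha^{-t}e^{k\alpha^2}\le(2/\alpha)^t .
\]
The compressed difference therefore contributes at most $(2/\alpha)^{2t}e^{-n/12}\le(2/\alpha)^{-t/2}\le e^{-t/2}$.
\end{proof}

\section{Adaptive and separable protocols}\label{sec:adaptive}

Let $\B$ be a family of nonempty subsets of $\{1,\dots,N\}$, each of size at most $k$. Call a POVM on $N$ copies \emph{$\B$-separable} if, after refinement, each effect is a tensor product of positive operators over some partition into members of $\B$. Our two models are special cases.
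\begin{itemize}
\item In a $k$-block protocol, the effect of a transcript is the product of the effects used along it, with $I$ on unused copies. So $\B$ consists of intervals, and $|\B|\le N^2$.
\item For entanglement depth $k$, $\B$ contains all sets of size at most $k$, and $|\B|\le N^k$.
\end{itemize}
Applying a fixed channel to each copy before the measurement preserves $\B$-separability.

\begin{lemma}[budgets add]\label{lem:many}
Assume \eqref{eq:cond}. Let $q_u$ and $q_*$ be the outcome laws of a $\B$-separable POVM on $\xi_u^{\otimes N}$ and $\xi_*^{\otimes N}$. Then $\E_u\TV(q_u,q_*)\le5|\B|e^{-t/2}$.
\end{lemma}

\begin{proof}
Refinement can only increase total variation, so let $M_x=\bigotimes_{B\in\mathcal P_x}M_{x,B}\ne0$ with $\mathcal P_x\subset\B$. Since $\xi_*$ has full rank,
\[
\frac{q_u(x)}{q_*(x)}=\prod_{B\in\mathcal P_x}(1+y_{x,B}),\qquad
y_{x,B}=\frac{\Tr M_{x,B}(\xi_u^{\otimes B}-\xi_*^{\otimes B})}{\Tr M_{x,B}\,\xi_*^{\otimes B}}\ge-1 .
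\]
For numbers $y_B\ge-1$ one has $1-\prod(1+y_B)\le\sum|y_B|$. Hence
\[
\TV(q_u,q_*)=\sum_x\big(q_*(x)-q_u(x)\big)_+\le\sum_x\sum_{B\in\mathcal P_x}q_*(x)|y_{x,B}|
\le\sum_{B\in\B}\big\|(\xi_u^{\otimes B}-\xi_*^{\otimes B})\otimes\xi_*^{\otimes B^c}\big\|_M .
\]
In each term absorb $\xi_*^{\otimes B^c}$ into the POVM and apply Lemma~\ref{lem:block} with $|B|$ in place of $k$.
\end{proof}

\section{The Assouad step and proof of the lower bounds}\label{sec:lower}

We now place $G$ wires side by side and show that an accurate learner must recover a sign from most of them. In this section $\epsilon\le1/160$ and
\[
\alpha=80\epsilon/\sqrt G\le1/2 .
\]
A measurement \emph{weakly learns} a family if it attains error $2\epsilon$ with probability at least $3/5$ on each member.

\begin{lemma}[sign recovery]\label{lem:assouad}
Fix $\kappa\in[\alpha/2,\alpha]$. Let the states $\omega_{g,\pm}$ and observables $X_g$, $1\le g\le G$, depend on a random parameter $u$, with $\|X_g\|_{\rm op}\le1$ and $\Tr\omega_{g,\pm}X_g=\pm\kappa$. Suppose a measurement weakly learns the states $\rho_{u,z}=\bigotimes_g\omega_{g,z_g}$, $z\in\{\pm\}^G$, and has outcome laws $q_{u,z}$. Then for some $g$,
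\[
\E_{u,z}\TV(q_{u,z},q_{u,z^g})\ge2/25,
\]
where $z$ is uniform and $z^g$ is $z$ with sign $g$ reversed.
\end{lemma}

\begin{proof}
Let $z,z'$ differ in $h\ge1$ places. In those places measure $\frac12(I\pm z_gX_g)$, and let $\Sigma$ be the sum of the outcomes. Under $\rho_{u,z}$, with $\varphi=h^{-1/2}$,
\[
\E e^{i\varphi\Sigma}=(\cos\varphi+i\kappa\sin\varphi)^h .
\]
The modulus is at least $1/2$. The argument $h\arctan(\kappa\tan\varphi)$ lies between $\kappa\sqrt h$ and $\kappa\sqrt h\tan1\le\pi/2$. So $\E\sin(\varphi\Sigma)\ge\kappa\sqrt h/\pi$. Under $\rho_{u,z'}$ this expectation changes sign, and hence $T(\rho_{u,z},\rho_{u,z'})\ge\alpha\sqrt h/(2\pi)$.

Given $u$ and the output $\hat\rho$, let $\rho_{u,\hat z}$ be a nearest member of the family. On success it is within $4\epsilon$ of $\rho_{u,z}$, so $\hat z$ has at most $(8\pi\epsilon/\alpha)^2\le G/10$ wrong signs. The expected fraction of wrong signs is thus at most $\frac35\cdot\frac1{10}+\frac25=0.46$. But sign $g$ is wrong with probability at least $\frac12\big(1-\E\TV(q_{u,z},q_{u,z^g})\big)$.
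\end{proof}

Let $G(3n+1)\le m$, and let $\mathcal H$ be the family of states $\omega_{u^1}\otimes\dots\otimes\omega_{u^G}$, with any spare modes maximally mixed. By Lemma~\ref{lem:wire}, $\mathcal H\subset\Gr$, and each member of $\mathcal H$ is within $me^{-\beta\Delta}$ of a member of $\Th$. A measurement on $N$ copies that learns $\Th$ therefore weakly learns $\mathcal H$ whenever
\begin{equation}\label{eq:cold}
Nme^{-\beta\Delta}\le\epsilon .
\end{equation}

\begin{proposition}\label{prop:master}
Assume \eqref{eq:cond} and $4n^2\Delta\le1$. If a $\B$-separable measurement on $N$ copies weakly learns $\mathcal H$, then
\begin{equation}\label{eq:master}
2n\alpha\sqrt{N\Delta}+5|\B|e^{-t/2}\ge1/25 .
\end{equation}
\end{proposition}

\begin{proof}
Draw all axes independently and uniformly. Let $\omega_{g,\pm}$ be the state of wire $g$ with its first axis multiplied by $\pm1$, and let $X_g=(\kb0n+\kb n0)\otimes O_{u^g}$. By Lemma~\ref{lem:wire}, the hypotheses of Lemma~\ref{lem:assouad} hold with $\kappa=\alpha/(1+\alpha^2+(n-1)\lambda^2)$.

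Take the $g$ supplied by that lemma and condition on the axes and signs of the other wires. Applying $\mathcal E$ and adjoining the other modes is then a fixed channel on each copy. For either value of $z_g$, the axes of wire $g$ are uniform. By Lemmas~\ref{lem:leak} and~\ref{lem:many}, the expected distance from each of $q_{u,z}$ and $q_{u,z^g}$ to the law obtained from $\xi_*$ is at most the left side of \eqref{eq:master}. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
\emph{All measurements.} Apply Lemma~\ref{lem:assouad} with $G=\lfloor m/2\rfloor$ and no parameter $u$. For $\Th$ take the one-mode states $\frac12(I\pm\alpha X)$ with $X=2a^\dagger a-I$. For $\Gr$ take the normalised kernel projectors of the two-mode projectors $b^\dagger b$, $b=(a_1\mp\alpha a_0)/\sqrt{1+\alpha^2}$. Here $X=a_0^\dagger a_1+a_1^\dagger a_0$ and $\kappa=\alpha/(1+\alpha^2)$. In both cases the two states have $1-F^2\le4\alpha^2$. So \eqref{eq:std} forces $2\alpha\sqrt N\ge2/25$, and $N_k\ge cm/\epsilon^2$ for every $k$.

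\emph{Small blocks.} For $\Th$ put $\Delta=4L/\beta$. In both classes we may assume $N\le e^{2L}$, since otherwise the claim holds. Then \eqref{eq:cold} holds in the thermal case. Choose
\[
t=\lceil12L\rceil,\qquad n=\lceil30tL\rceil,\qquad G=\lfloor m/(3n+1)\rfloor .
\]
Thus $n=\Theta(L^2)$ and $G=\Theta(m/L^2)$. If $4n^2\Delta>1$, the claim already follows from $N_k\ge cm/\epsilon^2$, so assume $4n^2\Delta\le1$.

The first condition in \eqref{eq:cond} holds for $k\le cm/(\epsilon^2L)$, and the second holds because $2/\alpha\le e^L$. Also $5|\B|e^{-t/2}\le5N^2e^{-6L}\le5e^{-2L}<1/50$. Proposition~\ref{prop:master} gives
\[
N\ge\frac1{10^4\,n^2\alpha^2\Delta}\ge\frac{c\,m}{\epsilon^2\Delta L^6},
\]
which is the lower bound in both \eqref{eq:ff} and \eqref{eq:th}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}(a) and (b)]
Use one long wire: $G=1$, $\alpha=1/2$, $n=\lfloor(m-1)/3\rfloor$, $t=\lfloor n/42\rfloor$ and $\Delta=4L/\beta$. Then \eqref{eq:cond} holds for $k\le t/2$. If $4n^2\Delta>1$ or $N>\beta$, the claims are trivial for small $c$. Otherwise \eqref{eq:cold} holds, and one of the two terms in \eqref{eq:master} is at least $1/50$. So either $N\ge c\beta/(m^2L)$ or $|\B|\ge e^{t/2}/250\ge e^{cm}$. Finally use $|\B|\le N^2$ for (a) and $|\B|\le N^k$ for (b).
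\end{proof}

\section{Collective measurements at every temperature}\label{sec:collective}

We need to select among $K$ mixed states with $O(\epsilon^{-2}\log K)$ copies. We follow the entropy argument of Yang and Barron \cite{YB99}, with the pretty good measurement in place of the posterior. That measurement has recently been used for shadow tomography in \cite{JHL26,GPSTW26}. The following inequality is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:matrix}
Let $A,R\ge0$ satisfy $\Tr AR=1$, and put $X=R^{1/2}A^{1/2}$. Then
\[
\|X-X^\dagger\|_2^2\le8\big[\Tr(AR\log R)+\Tr(RA\log A)+S(X^\dagger X)\big].
\]
\end{lemma}

\begin{proposition}\label{prop:select}
For any states $\rho_1,\dots,\rho_K$ there is a measurement on $N$ copies whose output $j$ satisfies $\E\,T(\rho_i,\rho_j)^2\le8\log K/N$ on every input $\rho_i^{\otimes N}$.
\end{proposition}

\begin{proof}
By the minimax theorem it suffices to bound the average over an arbitrary prior $\pi$. Put $\bar\rho_t=\sum_i\pi_i\rho_i^{\otimes t}$ and $\bar S=\sum_i\pi_iS(\rho_i)$. Since $S(\bar\rho_N)-N\bar S\le\log K$, some $0\le t<N$ satisfies
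\begin{equation}\label{eq:incr}
S(\bar\rho_{t+1})-S(\bar\rho_t)-\bar S\le(\log K)/N .
\end{equation}
Measure $t$ copies with the effects $\pi_j\bar\rho_t^{-1/2}\rho_j^{\otimes t}\bar\rho_t^{-1/2}$, completed arbitrarily off the support of $\bar\rho_t$.

Let $Y=\sum_i\sqrt{\pi_i}\,\langle i|\otimes(\rho_i^{\otimes t})^{1/2}$. Then $YY^\dagger=\bar\rho_t$ and $(Y^\dagger Y)^{1/2}=Y^\dagger\bar\rho_t^{-1/2}Y$. So the $(i,j)$ block $Z_{ij}$ of this square root satisfies $\|Z_{ij}\|_2^2=\Pr[\text{input }i,\text{ output }j]$. On one more copy put
\[
A=Y^\dagger Y\otimes I,\qquad R=\sum_i\kb ii\otimes I\otimes\rho_i .
\]
Then $\Tr AR=1$, and the blocks of $X-X^\dagger$ are $Z_{ij}\otimes(\sqrt{\rho_i}-\sqrt{\rho_j})$. By \eqref{eq:std}, $\E\,T^2\le\|X-X^\dagger\|_2^2$. Direct computation gives $\Tr(AR\log R)=-\bar S$ and $\Tr(RA\log A)=-S(\bar\rho_t)$. Also $X^\dagger X$ has the same nonzero spectrum as $(Y\otimes I)R(Y^\dagger\otimes I)=\bar\rho_{t+1}$. Lemma~\ref{lem:matrix} and \eqref{eq:incr} give the claim.
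\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main}(b) and~\ref{thm:exp}(c)]
Suppose a class has a net of radius $1/(10N)$ in trace distance and size $K\ge2$, with $N\ge160\log K/\epsilon^2$. On a net point, Proposition~\ref{prop:select} and Markov's inequality give error $\epsilon/2$ with probability at least $4/5$. Passing from the nearest net point to the true state changes the outcome law by at most $1/10$. So $N$ copies learn the class.

For $\Th$ and $\Gr$ the Hamiltonians have $O(m)$ bounded parameters. Lemma~\ref{lem:energy} gives $\log K\le Cm(L+\log N)$, so $N=O(mL/\epsilon^2)$ suffices.

For unrestricted temperature, write the states as $e^B$, where $B\le0$ lies in a real vector space of dimension $v$. Here $v=O(m)$ for chains and $v=O(m^4)$ for all quadratic-plus-quartic Hamiltonians. Given $0<\eta<1$, put $r=\lceil d/\eta\rceil$. For $x\ge0$ we have $0\le(1+x/r)^{-r}-e^{-x}\le1/r$, because the difference equals $xe^{-x}/r$ at its maximum. Thus $\|e^B-(I-B/r)^{-r}\|_1\le\eta$.

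The real and imaginary parts of the entries of $(I-B/r)^{-r}$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $rd$ in $B$, with positive denominator $\det(I-B/r)^r$. Comparing them with all multiples of $\eta/d^2$ in $[-1,1]$ means taking the signs of $O(d^4/\eta)$ polynomials. Two states with the same signs are within trace distance $2\eta$. By the Warren bound \cite{War68,PR93}, $s\ge v$ real polynomials of degree at most $\delta$ in $v$ variables have at most $(C\delta s/v)^v$ sign patterns, zeros included. With $\eta=1/(20N)$ we obtain $\log K\le Cv(m+\log N)$. So $N=O(vm)$ suffices at fixed $\epsilon$.
\end{proof}

\section{Tightness below the threshold}\label{sec:tight}

For the frustration-free class it is enough to learn the marginals and use the gap, as in \cite{Cra10}. The marginals must be learned in fidelity. We use the adaptive single-copy algorithm of \cite{CHLLS23}: in fixed dimension it attains $1-F^2\le\gamma$ with probability at least $2/3$ from $\gamma^{-1}\mathrm{polylog}(1/\gamma)$ copies.

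\begin{proof}[Proof of the upper bound in \eqref{eq:ff}]
Put $\gamma=\Delta\epsilon^2/(16m)$. Split the windows into four families of disjoint windows. Within a family, run the algorithm on all four-qubit marginals in parallel, each run using only its own outcomes. Repeat $O(\log m)$ times at accuracy $\gamma/9$, and for each window choose a majority cluster in the metric $\sqrt{1-F^2}$. With $\gamma^{-1}L^{O(1)}$ copies, all estimates are then within distance $\sqrt\gamma$ with probability at least $2/3$.

Output any $\rho'\in\Gr$ whose marginals are all within $\sqrt\gamma$ of the estimates; on the good event $\rho$ itself qualifies. The marginals of $\rho$ and $\rho'$ then have $F^2\ge1-4\gamma$. Since $\Tr\rho'h_j'=0$, monotonicity of $F$ under the measurement $\{h_j',I-h_j'\}$ gives $\Tr\rho h_j'\le4\gamma$. Likewise $\Tr\rho'h_j\le4\gamma$. By \eqref{eq:ffdist}, $T^2\le16m\gamma/\Delta=\epsilon^2$.
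\end{proof}

For the thermal class we use that the difference of two nearly correct Hamiltonians has small variance.

\begin{lemma}\label{lem:var}
If $\rho,\sigma\ge e^{-W}I$ are states, then $\Tr\rho(\log\rho-\log\sigma)^2\le(W+2)D(\rho\|\sigma)$.
\end{lemma}

\begin{proof}
Let $(r_i,e_i)$ and $(s_j,f_j)$ be the eigenpairs of $\rho$ and $\sigma$. As in \cite{NS09}, let $x=\log(r_i/s_j)$ with probability $r_i|\langle e_i|f_j\rangle|^2$. The left side is $\E x^2$, while $\E x=D(\rho\|\sigma)$ and $\E e^{-x}=1$. Now $x\le W$, and $e^{-x}-1+x\ge x^2/(2+\max\{x,0\})$ for all real $x$. Take expectations.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:th}]
All states of $\Th$ are at least $e^{-W}I$, with $W=2\beta p+m$. We keep a compact candidate set $\mathcal S\ni\rho$ on which $J\le\delta$, starting from $\mathcal S=\Th$ and $\delta=2W$. Each round halves $\delta$.

The set $\mathcal K=\{\log\sigma-\log\sigma':\sigma,\sigma'\in\mathcal S\}$ spans a real space of dimension $v\le p+1$. By Lemma~\ref{lem:var}, $\Tr\rho V^2\le4(W+2)\delta$ for all $V\in\mathcal K$. The Kiefer--Wolfowitz theorem \cite{KW60} gives a probability measure $\nu$ on $\mathcal K$ and a basis $U_1,\dots,U_v$ of the span such that the coordinates of $V=\sum_ay_aU_a$ satisfy
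\[
\E_\nu\,yy^T=I,\qquad\sum_ay_a^2\le v\quad\text{for every }V\in\mathcal K .
\]
In particular $\sum_a\Tr\rho U_a^2=\E_\nu\Tr\rho V^2\le4(W+2)\delta$.

Measure each $U_a$ on $N_0$ separate copies and take a median of means. Except with probability $e^{-10L}$, its squared error is at most $CL\Tr(\rho U_a^2)/N_0$. By Cauchy--Schwarz this estimates $\Tr\rho V$, for all $V\in\mathcal K$ at once, within $(CvLW\delta/N_0)^{1/2}$. This is at most $\delta/4$ for a suitable $N_0=O(pWL/\delta)$.

Keep the candidates that agree with all these estimates within $\delta/4$. The true state survives. For two survivors, the choice $V=\log\sigma-\log\sigma'$ gives $J(\sigma,\sigma')=\Tr(\sigma-\sigma')V\le\delta/2$. After $O(L)$ rounds $\delta\le\epsilon^2$, and any survivor is accurate by \eqref{eq:J}. A union bound over the $O(pL)$ estimates controls the failure probability. The costs form a geometric series with sum $O(p^2WL/\epsilon^2)=O(m^3\beta L/\epsilon^2)$.
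\end{proof}

\section{Open questions}\label{sec:open}

\paragraph{Frustrated chains.}
The last proof measures its $O(m)$ observables on separate copies and bounds energies by the extensive quantity $W$. Neither step uses locality.
\begin{question}
Is $N_1(\Th)=\tilde O(m\beta/\epsilon^2)$?
\end{question}

\paragraph{Unrestricted temperature and persistent memory.}
Theorem~\ref{thm:exp} places the block size needed for polynomial cost on $\bigcup_\beta\Th$ between $cm$ and $Cm^2$.
\begin{question}
Which exponent is correct? Can a register of $O(m)$ qubits, kept coherent across all copies, learn this class from polynomially many copies?
\end{question}

\section{Discussion}\label{sec:discussion}

\paragraph{Relation to the Gaussian results.}
Once the spin values $s$ are fixed, the wire \eqref{eq:H} is a free-fermion system. Its hardness comes from not knowing the basis in which those values are recorded, and this dependence enters through the quartic terms. Without such terms, $O(m^3/\epsilon^2)$ single copies suffice at any temperature \cite{Rub26c}. The hard states are also highly mixed, since the spins keep their full entropy at zero temperature.

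\paragraph{Relation to Fisher-information methods.}
The argument of \cite{Rub26a} bounds the share of the quantum Fisher information that one measurement can collect. With $p$ parameters a share $1/p$ is always available at a given point, by measuring a random symmetric logarithmic derivative. That method therefore exhibits advantages of order at most $p$. The advantage found here is not bounded by any polynomial in $p$, because the difficulty lies in finding the right neighbourhood among exponentially many. Below the threshold a learner can find it only by waiting for the fermion to appear inside a wire, which takes a number of copies proportional to $1/\Delta$.

\appendix
\section{Proof of Lemma~\ref{lem:matrix}}\label{app}

The proof uses harmonic measure on a strip, in the manner of \cite{SBT17}. By continuity assume $A,R>0$. Write $X=UP$ with $U$ unitary and $P>0$, so that $\Tr P^2=1$. The entire function
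\[
f(z)=\Tr\big(U^\dagger R^{z/2}A^{z/2}P^{2-z}\big)
\]
is bounded on $0\le\operatorname{Re}z\le1$, and $f(1)=1$. Moreover
\[
2f'(1)=\Tr(XX^\dagger\log R)+\Tr(X^\dagger X\log A)-\Tr(P^2\log P^2),
\]
which is the bracket in the lemma.

For real $y$ consider the Hilbert--Schmidt unit vectors
\[
a=UP^{1+iy},\qquad b_0=R^{iy/2}A^{iy/2}P,\qquad b_1=R^{iy/2}XA^{iy/2}.
\]
Then $f(iy)=\langle a,b_0\rangle$ and $f(1+iy)=\langle a,b_1\rangle$. Since $A^{iy/2}PA^{-iy/2}$ is Hermitian,
\[
\|b_1-b_0\|_2=\|X-A^{iy/2}PA^{-iy/2}\|_2\ge\tfrac12\|X-X^\dagger\|_2 .
\]
The harmonic function $g=1-\operatorname{Re}f$ is therefore nonnegative on both boundary lines, and
\[
g(iy)+g(1+iy)=\tfrac12\|a-b_0\|_2^2+\tfrac12\|a-b_1\|_2^2\ge\tfrac1{16}\|X-X^\dagger\|_2^2 .
\]
For $0<x<1$ the Poisson formula of the strip reads
\[
g(x)=\int_{\mathbb R}\left[\frac{\sin\pi x}{2(\cosh\pi y-\cos\pi x)}\,g(iy)+\frac{\sin\pi x}{2(\cosh\pi y+\cos\pi x)}\,g(1+iy)\right]dy .
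\]
The first kernel has mass $1-x$, and for $x\ge1/2$ the second kernel is pointwise at least the first. Hence $g(x)\ge(1-x)\|X-X^\dagger\|_2^2/16$. Divide by $1-x$ and let $x\uparrow1$ to obtain $f'(1)\ge\|X-X^\dagger\|_2^2/16$. \qed

\end{document}
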